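# Limit Cost and LP Bounds for 2-Dimensional Cell Suppression with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what it costs to protect a large general table by cell suppression when the cell weights are independent and uniform on [0,1]. We prove two results. First, for tables of bounded aspect ratio and any set of sensitive cells chosen independently of the weights, the expected difference between the optimum and the bound given by the bridge inequalities tends to zero. Second, if each cell of an $n\times n$ table is independently sensitive with probability $c/n$, the optimum converges in mean to
$$\lambda^2+2c\ln(1+\lambda/c),\qquad\text{where }\lambda>0\text{ solves }\lambda(e^{\lambda+c}-1)=c .$$
A similar formula holds for deterministic patterns whose rows and columns have the same limiting profile and which have $o(n)$ nontrivial 2-edge-connected components.

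**Keywords:** Statistical Disclosure Control, Cell Suppression, Probabilistic Analysis.

## 1 Introduction

A statistical office that publishes a table with its row and column totals cannot protect a sensitive entry just by omitting it, since the entry can be recovered by subtraction. Further cells must be withheld, and each of these *secondary suppressions* has a cost. An obvious requirement is that no *line* (row or column) contain exactly one suppressed cell.

Figure 1 shows that this requirement is not sufficient. The hidden entries of the first two rows add up to 27, and those of the first two columns add up to 18. Hence cell (2,C) equals 9.

| | A | B | C | D | Total |
|---|---|---|---|---|---|
| 1 | * | * | 3 | 6 | 20 |
| 2 | * | * | * | 1 | 17 |
| 3 | 8 | 3 | * | * | 21 |
| 4 | 2 | 6 | * | * | 20 |
| Total | 19 | 18 | 23 | 18 | 78 |

Figure 1: Every line has at least two suppressions, yet one cell is disclosed.

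In a *general table*, whose entries have no known bounds, the correct condition is as follows. View the lines as nodes and the cells as edges. A suppressed cell is then protected exactly when it lies on a cycle of suppressed cells; see Gusfield [11] and Carvalho, Dellaert and Osório [7]. Fischetti and Salazar [9] call the resulting $\mathcal{NP}$-hard problem the *Minimum-Weight Bridgeless Subgraph Problem* (MW-BSP), and attack it with bridge and comb inequalities. They report that the root-node bound equals the optimum on all their random general tables. This suggests two questions. Is the linear relaxation exact in the limit of large random tables? If so, what is its value?

Previous guarantees concern the worst case. The primal-dual method of Williamson, Goemans, Mihail and Vazirani [17] gives a factor of 2. When the sensitive cells form a spanning tree, the problem is tree augmentation, whose cut relaxation has a worst-case gap of at least 3/2 [8] and, by a recent preprint, below 2 [18].

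For random weights, the closest results concern simpler problems. Aldous [2] proved the $\pi^2/6$ limit for the assignment problem predicted by Mézard and Parisi [16]. Hessler and Wästlund [12] found the limit $1.4559\ldots$ for bipartite edge cover; see also Khandwawala and Sundaresan [14]. In these problems every node must be used. In cell suppression, a line without sensitive cells is an optional junction, as in the Steiner tree problem, and bridgelessness is a global condition. The random Steiner tree problem was solved for $o(n)$ terminals by Bollobás, Gamarnik, Riordan and Sudakov [6]. We know of no closed form when terminals and optional nodes both have positive density.

In this paper we answer both questions for independent weights uniform on [0,1], a continuous counterpart of the integer weights used in [9]. Section 2 defines the model. In Section 3 we show that the additive gap of the relaxation vanishes in mean, for tables of bounded aspect ratio and every sensitive pattern that is independent of the weights. We also give a polynomial-time heuristic with vanishing additive error. In Section 4 we compute the limit cost for square tables, under two assumptions on the pattern stated in Theorem 4.1. Section 5 treats randomly placed sensitive cells, and Section 6 lists some questions left open.

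## 2 The model and its relaxations

Consider a table with $n$ columns and $m$ rows, where $n\le m\le\kappa n$ for a fixed $\kappa$, and whose marginal totals are published. The letter $C$ denotes constants depending only on $\kappa$. We write $t^+=\max\{t,0\}$ and $x(A)=\sum_{e\in A}x_e$.

Let $G=(V,E)$ be the complete bipartite graph of lines and cells, and let $PS\subseteq E$ be a fixed set of sensitive cells. The weights $w_e$, $e\in E$, are independent and uniform on [0,1]. Only secondary suppressions are charged, so the optimum is
$$z^*:=\min\{w(SUP\setminus PS):\ PS\subseteq SUP\subseteq E,\ (V,SUP)\text{ has no bridge}\}.$$
The relaxation of [9] has variables $x\in[0,1]^E$, with $x_e=1$ on $PS$. Its *bridge inequalities* require that no edge of a cut exceed the sum of the other edges of that cut. Let $z_{LP}$ be its value.

We need only a few of these inequalities. A *block* is the node set of a 2-edge-connected component of $(V,PS)$, possibly a single line. Shrink each block to a node and discard loops. The remaining sensitive cells form a forest $F$. Let $\hat E$ be the set of remaining non-sensitive cells, and let $\delta(b)$ contain those incident with block $b$.

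A block has *type* 0, 1 or 2 according to whether its degree in $F$ is 0, 1 or at least 2. For $x\in[0,1]^{\hat E}$, its *deficit* is
$$
d_b(x):=\begin{cases}
\bigl(2\max_{e\in\delta(b)}x_e-x(\delta(b))\bigr)^+ & \text{type 0},\\
\bigl(1-x(\delta(b))\bigr)^+ & \text{type 1},\\
0&\text{type 2},
\end{cases}\tag{1}
$$
where an empty maximum is 0. The deficit is convex, takes values in [0,1], and is 1-Lipschitz in each variable.

The bridge inequalities for the cut around $b$ imply $d_b(x)=0$. For a single line, these are the *fan inequalities* of [9], which go back to Kelly, Golden and Assad [13]. For $K\ge1$, define
$$
z_{fan}:=\min\{wx:\ d_b(x)=0\text{ for all }b\},\qquad
z_K:=\min\Bigl\{wx+\frac Kn\sum_b d_b(x)\Bigr\},
$$
both over $x\in[0,1]^{\hat E}$. Then
$$z_K\le z_{fan}\le z_{LP}\le z^*.\tag{2}$$

Call a cell *cheap* if $w_e\le 2K/n$, and let $E_K$ be the set of cheap cells in $\hat E$. By the Lipschitz property, a minimizer for $z_K$ vanishes outside $E_K$.

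For an edge set $A$ of the shrunken graph, $\nu(A)$ is the maximum number of node-disjoint cycles in $A$. Two parallel edges count as a cycle.

## 3 Asymptotic exactness of the relaxation

A fractional solution can fail to give a safe pattern for two reasons: it may be impossible to round, and a rounded solution may have bridges, as in Figure 1. We bound both failures by a number of disjoint cycles. Cheap cells create few such cycles, and a few failures can be repaired at little cost.

**Theorem 3.1** *For every $K\ge1$,*
$$\limsup_{n\to\infty}\ \max_{m,\,PS}\ \mathbb E(z^*-z_K)\le CK^{-1/6},\tag{3}$$
*where the maximum is over $n\le m\le\kappa n$ and all fixed $PS\subseteq E$. Hence $\mathbb E(z^*-z_{fan})$ and $\mathbb E(z^*-z_{LP})$ tend to 0, uniformly in $m$ and $PS$.*

In particular, no further valid inequalities can raise the expected bound by more than $o(1)$.

### 3.1 Rounding

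The first step is deterministic. It uses the classical half-integrality argument for fractional edge covers. Fukunaga [10] proves half-integrality for the related terminal backup problem.

**Lemma 3.1** *There is a set $J\subseteq E_K$ with $w(J)\le z_K$ such that at most $\nu(E_K)+nz_K/K$ blocks have degree one in $F\cup J$.*

**Proof.** The problem defining $z_K$ is a linear program with rational constraints, so it has a rational minimizer $x$. Attach to each block $b$ of type 0 or 1 a new pendant node of type 2, by a *dummy edge* of weight $K/n$ and value $d_b(x)$. The extended vector costs $z_K$ and has no deficits.

Choose an integer $q>0$ making all $qx_e$ even integers, and take $qx_e$ copies of each edge $e$. At a block of type 0, no edge supplies more than half of the $D$ incident copies. List these copies edge by edge, and pair the $i$-th with the $(i+D/2)$-th. Paired copies then come from different edges.

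Following the pairs decomposes the copies into walks. Discard the closed walks that visit only blocks of type 0. Each remaining walk has ends of type 1 or 2 and interior nodes of type 0, and it never immediately retraces an edge.

Let $h_{bW}\in\{0,1,2\}$ be the number of ends of walk $W$ at $b$. The system
$$y\ge0,\qquad \sum_W h_{bW}\,y_W\ge1\quad\text{for all blocks $b$ of type 1}\tag{4}$$
has the solution $y_W=1/q$. It therefore has a vertex $y$ with $\sum_W w(W)y_W\le z_K$, where weights are counted with multiplicity.

Every positive variable of a vertex occurs in a tight constraint. Thus a walk with $y_W\ge1$ has $y_W=1$ and distinct ends. For each such walk, put into $J$ a path between its ends that is contained in it.

Now consider the *fractional* walks, those with $0<y_W<1$. Their values are determined by the tight constraints in which they occur, so there are at least as many such constraints as fractional walks. Each of these constraints involves no walk of value 1, and hence at least two ends of fractional walks. Since a walk has two ends, each constraint involves exactly two, and every end is accounted for. The value 1/2 satisfies all these equations, so by uniqueness every fractional walk has $y_W=1/2$.

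The fractional walks together form a multigraph with even degrees and no dummy edges. Let $M$ be one of its components, and let $L$ be the set of its blocks of type 1. There are two cases.

- *The distinct edges used by $M$ form a tree.* Every cut of $M$ is even, so each edge is used at least twice. Put the tree into $J$. It weighs at most $w(M)/2$, covers $L$, and has no leaf of type 0.
- *These edges contain a cycle.* If $|L|$ is odd, drop one block from $L$. Cut an Euler tour of $M$ at one visit to each block of $L$, and take the lighter of the two families of alternate segments (nothing if $L=\emptyset$). Put into $J$ a path joining the ends of each chosen segment. These paths weigh at most $w(M)/2$ and cover $L$.

Thus $w(J)\le z_K$, and no block of type 0 has degree one. At most $\nu(E_K)$ blocks of type 1 are uncovered, because the components are node-disjoint. Finally, delete the dummy edges from $J$. There are at most $nz_K/K$ of them, and each deletion creates at most one block of degree one. □

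### 3.2 Disjoint cycles

**Lemma 3.2** *For fixed $K$, we have $\mathbb E\,\nu(F\cup E_K)=o(n)$, uniformly in $m$ and $PS$.*

**Proof.** Fix an integer $\Delta$. Call a block *small* if it has at most $\Delta$ lines and degree at most $\Delta$ in $F$. At most $3|V|/\Delta$ blocks are not small. So in any family of disjoint cycles, all but $4|V|/\Delta$ have length at most $\Delta$ and visit only small blocks.

As $F$ is a forest, such a cycle contains $j\ge1$ cells of $E_K$, and is determined by their cyclic sequence $(v_1,u_1),\dots,(v_j,u_j)$. The blocks of $u_i$ and $v_{i+1}$ are joined in $F$ by a possibly empty path of length at most $\Delta$ through small blocks. Given $u_i$, there are therefore at most $D$ choices for $v_{i+1}$, where $D$ depends only on $\Delta$.

The expected number of these cycles is at most $\sum_{j\le\Delta}(|V|D\cdot2K/n)^j$, which is bounded as $n\to\infty$. Since $\Delta$ is arbitrary, the claim follows. □

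### 3.3 Removing the remaining bridges

The lines needing repair depend on the weights, so we need a bound that holds for all small sets of lines at once. We write $\|Y\|=(\mathbb EY^2)^{1/2}$.

**Lemma 3.3** *Let $0<\varepsilon\le1$. For all large $n$, there is a random variable $R_\varepsilon$ with $\|R_\varepsilon\|\le C\varepsilon^{1/4}$ and the following property. For every $U\subseteq V$ with $|U|\le\varepsilon|V|$, there is a set $A\subseteq E$ with $w(A)\le R_\varepsilon$ such that $A\setminus\{e\}$ connects $U$ for every $e\in E$.*

**Proof.** Let $v$ be a line, and let $S$ be a fixed set of $s\ge1$ other lines parallel to it. Split the perpendicular lines into two fixed groups, each of size at least $n/3$. For each group, take the cheapest two-edge path from $v$ to $S$ whose middle node is in that group. The two paths are edge-disjoint. We say that they *join* $v$ to $S$, and denote their total weight by $\ell(v,S)$.

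For $t\le1$, a given middle node offers a path with both weights at most $t$ with probability $t(1-(1-t)^s)\ge\frac12t\min\{1,st\}$. These events are independent for different middle nodes. Hence each chosen path weighs more than $2t$ with probability at most $e^{-nt/6}+e^{-nst^2/6}$. Integrating, and using $s\le\kappa n$, gives
$$\|\ell(v,S)\|\le C/\sqrt{ns}.$$

Let $k=\lceil\sqrt\varepsilon\, n\rceil$, and call the first $k$ rows and the first $k$ columns the *backbone*. For $i=2,\dots,k$, join row $i$ to the earlier rows and column $i$ to the earlier columns. In each of the first two rows, add the cheapest cell among the first $k$ columns. The backbone now stays connected after any one cell is deleted. The total weight $Z$ paid so far satisfies $\|Z\|\le C\sqrt{k/n}+C/k$.

For $v$ outside the backbone, let $\ell_v$ be the cost of joining $v$ to the $k$ backbone lines parallel to it. Obtain $A$ by making these joins for the lines of $U$. By the Cauchy–Schwarz inequality,
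$$w(A)\le R_\varepsilon:=Z+\Bigl(\varepsilon|V|\sum_v\ell_v^2\Bigr)^{1/2},$$
where the sum is over all lines outside the backbone. The last term has norm at most $C\sqrt{\varepsilon n/k}$. The choice of $k$ gives the stated bound. □

**Lemma 3.4** *Let $J\subseteq\hat E$. Suppose that $\nu(F\cup J)$ plus the number of blocks of degree one in $F\cup J$ is at most $\varepsilon|V|$. Then $z^*\le w(J)+R_\varepsilon$. In particular, $z^*\le R_1$.*

**Proof.** Consider the 2-edge-connected components of $F\cup J$ that meet exactly one bridge. Each is a block of degree one or contains a cycle. Choose a line in each, and apply Lemma 3.3 to the resulting set $U$.

A sensitive cell that is not a bridge of $F\cup J$ already lies on a cycle of $PS\cup J$. If a sensitive cell $e$ is such a bridge, both of its sides contain a line of $U$, and $A\setminus\{e\}$ connects these lines. Hence no bridge of $PS\cup J\cup A$ is sensitive. Deleting all its bridges leaves a feasible solution. The last claim is the case $J=\emptyset$, $\varepsilon=1$. □

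**Proof of Theorem 3.1.** Take $J$ from Lemma 3.1. The count in Lemma 3.4 is at most
$$Y:=2\nu(F\cup E_K)+nR_1/K.$$
By Lemmas 3.2 and 3.3 and Markov's inequality, $\mathbb P(Y>\varepsilon|V|)\le C/(\varepsilon K)+o(1)$. Therefore
$$\mathbb E(z^*-z_K)\le\|R_\varepsilon\|+\|R_1\|\,\mathbb P(Y>\varepsilon|V|)^{1/2}\le C\varepsilon^{1/4}+\frac C{\sqrt{\varepsilon K}}+o(1).$$
The choice $\varepsilon=K^{-2/3}$ gives (3). The other claims follow from (2) by letting $K\to\infty$. □

### 3.4 Heuristic

The *terminal backup problem* asks for a cheapest edge set connecting each terminal to at least one other terminal. Anshelevich and Karagiozova [4] solve it in polynomial time.

Take as terminals the blocks of types 1 and 2, with edge set $\hat E$, and give each block of type 2 a new twin terminal at distance zero. Let $J$ consist of the cells in an inclusion-minimal optimal backup solution. Complete $J$ as in Lemma 3.4, trying all backbone sizes $k$ and keeping the best result.

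**Corollary 3.1** *The expected cost of this heuristic exceeds $\mathbb Ez^*$ by $o(1)$, uniformly in $m$ and $PS$.*

**Proof.** In a bridgeless solution, the forest edge at a block of type 1 lies on a cycle. Following this cycle from the block in the other direction leads through cells of $\hat E$ to another terminal. Hence $w(J)\le z^*\le R_1$.

No block has degree one in $F\cup J$, and $J$ has at most $nR_1/(2K)$ cells that are not cheap. Thus $\nu(F\cup J)\le Y$, and the preceding proof bounds the expected cost of the completion. □

## 4 The limit cost

We now take $m=n$, and let $PS$ depend on $n$.

**Theorem 4.1** *Let $\alpha\ge0$ and $\beta>0$, with $\alpha+\beta\le1$. Assume that:*

(i) *among the rows, and also among the columns, the fraction with no sensitive cell tends to $\alpha$, and the fraction with exactly one tends to $\beta$;*

(ii) *only $o(n)$ blocks contain more than one line.*

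*Let $\lambda$ be the unique positive solution of*
$$\lambda(e^\lambda-\alpha)=\beta.\tag{5}$$
*Then $z^*$, $z_{LP}$ and $z_{fan}$ converge in $L^1$ to*
$$\zeta:=\lambda^2+2\int_0^\lambda\frac{\beta\,ds}{\beta+\alpha s}.\tag{6}$$

The proof follows the objective method of Aldous [1, 2], including his use of conditional expectations to obtain local fractional solutions. We solve the problem on an infinite tree, both primally and dually, and then transfer the two solutions to the table. We do not need uniqueness of the solution on the tree.

### 4.1 A single line

Consider a node of type $\tau\in\{0,1,2\}$. A finite set $S$ of incident edges is *admissible* if $\tau+|S|\ne1$.

Suppose the edges have net costs $\eta_1<\eta_2<\cdots$, tending to infinity. If one extra edge is imposed from outside at no charge, the cost of the best admissible choice changes by
$$\Phi_0(\eta)=\max\{\eta_1,-\eta_2^+\},\qquad\Phi_1(\eta)=-\eta_1^+,\qquad\Phi_2(\eta)=0,\tag{7}$$
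for types 0, 1 and 2, respectively. This interpretation is only motivation, and we take (7) as a definition. Arguments are always sorted before $\Phi_\tau$ is applied.

The next lemma turns these quantities into dual prices. For the connection between such recursions and LP duality in matching problems, see [5].

**Lemma 4.1** *Assume that $\eta_1+\eta_2\ne0$ and that no $\eta_i$ is zero. Let $X_i$ be the value of $\Phi_\tau$ on the sequence with $\eta_i$ removed, and put*
$$S:=\{i:\eta_i+X_i<0\},\qquad a_i:=\tfrac12(\eta_i-X_i),\qquad\rho:=|\eta_1|+|\eta_2|.$$
*Then $S$ is admissible and minimizes $a(\cdot)$ over the admissible sets. Every inadmissible finite set $S'$ satisfies $a(S')\ge a(S)-\rho$.*

**Proof.** There are four cases.

1. *Either $\tau=2$, or $\tau=1$ and $\eta_2<0$, or $\tau=0$ and $\eta_3<0$.* All $X_i$ vanish. The set $S$ consists of the indices with $a_i<0$, and it is admissible.
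2. *$\tau=1$ and $\eta_2>0$.* Here $X_1=-\eta_2$, and $X_j=-\eta_1^+$ for $j\ge2$. Thus $S=\{1\}$, and $a_j\ge\max\{0,a_1\}$ for $j\ge2$.
3. *$\tau=0$ and $\eta_1+\eta_2>0$.* Here $X_1=\eta_2$, and $X_j=\eta_1$ for $j\ge2$. Thus $S=\emptyset$, and $a_j\ge-a_1\ge0$ for $j\ge2$.
4. *$\tau=0$ and $\eta_1+\eta_2<0<\eta_3$.* Here $X_1=\max\{\eta_2,-\eta_3\}$, $X_2=\max\{\eta_1,-\eta_3\}$, and $X_j=-\eta_2^+$ for $j\ge3$. Thus $S=\{1,2\}$ and $a_1+a_2\le0$. For $i\le2<j$, we have $a_j>0$ and $2a_i\le\eta_i+\eta_3\le2a_j$.

In each case the stated inequalities show that $S$ is optimal.

For $\tau=1$, the only inadmissible set is empty, and $a(S)\le a_1\le\rho$. For $\tau=0$, the inadmissible sets are the singletons. Since $X_i\le\eta_2^+$ and $a(S)\le0$, we get $a_i\ge-\rho\ge a(S)-\rho$. □

### 4.2 An invariant distribution

Define
$$H(t):=\lambda e^{t}\quad(t<0),\qquad H(t):=\frac{\beta}{\beta+\alpha\lambda e^{-t}}\quad(t\ge0).$$
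Equation (5) says that $\beta+\alpha\lambda=\lambda e^\lambda$. It follows that the jump of $H$ at zero is
$$1-e^{-\lambda}\bigl(\alpha(1+\lambda)+\beta\bigr)\ge1-\alpha-\beta\ge0.$$
So $H$ is a distribution function, and its tails decay exponentially. Its integral $\Lambda(t):=\int_{-\infty}^tH$ satisfies, for $t\ge0$,
$$\Lambda(-t)=\lambda e^{-t},\qquad e^{-\Lambda(t)}=\frac{\lambda}{\beta e^t+\alpha\lambda}.\tag{8}$$

A *random type* equals 0, 1 or 2 with probability $\alpha$, $\beta$ or $1-\alpha-\beta$, respectively.

**Lemma 4.2** *Let $\tau$ be a random type, let $(\xi_i)$ be a rate-one Poisson process on $(0,\infty)$, and let $Y_1,Y_2,\dots$ have distribution $H$, all independently. Then $X:=\Phi_\tau((\xi_i+Y_i)_i)$ has distribution $H$. If $X'$ is an independent copy of $X$, then*
$$\int_0^\infty\xi\,\mathbb P(\xi+X+X'<0)\,d\xi=\zeta.\tag{9}$$

**Proof.** The points $\xi_i+Y_i$ form a Poisson process with $\Lambda(t)$ expected points below $t$. Denote them by $\eta_1<\eta_2<\cdots$.

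Let $t>0$. For type 1, the event $X\le-t$ means that no point lies below $t$. For type 0, it means that exactly one point lies below $t$, and that this point is at most $-t$. By (8),
$$\mathbb P(X\le-t)=e^{-\Lambda(t)}\bigl(\beta+\alpha\Lambda(-t)\bigr)=\lambda e^{-t}.$$
For $t\ge0$, the event $X>t$ means that $\tau=0$ and $\eta_1>t$. Its probability is $\alpha e^{-\Lambda(t)}=1-H(t)$. This proves the first claim.

The left-hand side of (9) is the expectation of
$$\tfrac12\bigl((-X-X')^+\bigr)^2=\int_{\mathbb R}(t-X)^+\,\mathbf 1[X'\le-t]\,dt .$$
It therefore equals
$$\int_{\mathbb R}\Lambda(t)H(-t)\,dt=\int_0^\infty\lambda e^{-t}\bigl(\Lambda(t)+H(t)\bigr)dt=\lambda^2+2\int_0^\infty\lambda e^{-t}H(t)\,dt,$$
where the last step is an integration by parts. The substitution $s=\lambda e^{-t}$ gives (6). □

The process $(\eta_i)$ almost surely satisfies the assumptions of Lemma 4.1. By (8), $\eta_1$ and $\eta_2$ have exponentially decaying tails, so $\mathbb E\rho<\infty$.

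### 4.3 Primal and dual solutions on the infinite tree

Consider a rooted tree in which each node independently receives a random type and infinitely many children. The lengths of the edges to its children form a rate-one Poisson process.

Give the nodes at depth $k$ independent values with distribution $H$, and compute the values above them by the rule of Lemma 4.2. That lemma makes these constructions consistent as $k$ varies. Kolmogorov's extension theorem then gives values at all nodes; this is the standard construction of [3]. Call the tree with its types, lengths and values a *branch* $B$, and let $X(B)$ be the value at its root.

Let $\xi_1<\xi_2<\cdots$ be the lengths at the root. The corresponding subtrees $B_1,B_2,\dots$ are independent copies of $B$, independent of these lengths and of the type $\tau$ of the root. Let $B^i$ be obtained by deleting $B_i$ and recomputing the root value. The Mecke formula for Poisson processes [15, Theorem 4.1] gives
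$$\mathbb E\sum_i f(\xi_i,B^i,B_i)=\int_0^\infty\mathbb E f(\xi,B,B')\,d\xi\tag{10}$$
for nonnegative or integrable $f$, where $B'$ is an independent copy of $B$.

For the edges at the root, put
$$x_i:=\mathbf 1[\xi_i+X(B^i)+X(B_i)<0],\qquad a_i:=\tfrac12\bigl(\xi_i+X(B_i)-X(B^i)\bigr).$$
Up to reordering, these are the set $S$ and the prices of Lemma 4.1. By (9), (10) and the symmetry between $B$ and $B'$,
$$\mathbb E\sum_i\tfrac12\xi_ix_i=\mathbb E\sum_ia_ix_i=\zeta/2.\tag{11}$$
The sums are absolutely integrable because $H$ has a finite second moment.

Fix $K\ge1$, and let $I:=\{i:\xi_i\le2K\}$. For vectors indexed by $I$, define
$$p(x):=\tfrac12\sum_{i\in I}\xi_ix_i+K\,d(x),\qquad g(a):=\min_{S\subseteq I}\bigl\{a(S)+K\,\mathbf 1[\tau+|S|=1]\bigr\},$$
where $d$ is the deficit (1) for type $\tau$. The function $p$ is convex and $2K$-Lipschitz in each variable. The function $g$ is concave and 1-Lipschitz in each variable.

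If restricting $x$ to $I$ creates a deficit, then $x$ uses an edge whose half-length exceeds $K$. Together with (11) and Lemma 4.1, this gives
$$\mathbb E\,p(x)\le\zeta/2,\qquad\mathbb E\,g(a)\ge\zeta/2-\mathbb E(\rho-K)^+.\tag{12}$$

We next make both solutions local. For $k\in\{1,2,\dots,\infty\}$, let $T_k(B)$ be the part of $B$ reached from the root by at most $k$ edges, each of length at most $2K$. It records types and lengths, but not values. Define
$$
\begin{aligned}
x^k(\xi,B,B')&:=\mathbb P\bigl(\xi+X(B)+X(B')<0\mid T_k(B),T_k(B')\bigr),\\
a^k(\xi,B,B')&:=\tfrac12\bigl(\xi+\mu_k(B')-\mu_k(B)\bigr),
\end{aligned}
$$
where $\mu_k(B)$ is $\mathbb E[X(B)\mid T_k(B)]$ truncated to $[-k,k]$. We use the same version of the conditional distribution for both branches. Then $x^k$ is symmetric in $B$ and $B'$, and
$$a^k(\xi,B,B')+a^k(\xi,B',B)=\xi.\tag{13}$$
We also write $x^k$ and $a^k$ for the vectors obtained by evaluating these functions at $(\xi_i,B^i,B_i)$, $i\in I$.

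**Lemma 4.3** *We have*
$$\lim_{k\to\infty}\mathbb E\,p(x^k)\le\zeta/2,\qquad\lim_{k\to\infty}\mathbb E\,g(a^k)\ge\zeta/2-\mathbb E(\rho-K)^+.$$

**Proof.** For $i\in I$, the pair $(T_\infty(B),i)$ and the triple $(\xi_i,T_\infty(B^i),T_\infty(B_i))$ determine each other. Apply (10) to $x_i-x_i^\infty$ times an arbitrary bounded function of this triple that vanishes for $\xi_i>2K$. The right-hand side is zero, so $x^\infty=\mathbb E[x\mid T_\infty(B)]$. In the same way, $a^\infty=\mathbb E[a\mid T_\infty(B)]$.

The functions $p$ and $g$ are determined by $T_\infty(B)$. By Jensen's inequality, (12) therefore holds for $x^\infty$ and $a^\infty$.

By (10), martingale convergence and dominated convergence,
$$\mathbb E\sum_{i\in I}\bigl(|x_i^k-x_i^\infty|+|a_i^k-a_i^\infty|\bigr)\to0.$$
The Lipschitz bounds complete the proof. □

### 4.4 Return to the table

**Proof of Theorem 4.1.** Fix $K$ and a finite $k$. Let $\Gamma$ be the graph on $V$ formed by all cheap cells, sensitive or not, with lengths $\xi_e=nw_e$. Give each line a type equal to its number of sensitive cells, capped at 2.

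Explore $\Gamma$ from a uniformly random line. Each unexplored cell is present with probability $2K/n$, and its length is then uniform on $[0,2K]$. New neighbors are uniformly distributed among the unvisited lines on the opposite side. By (i), the subgraph induced by the ball of radius $k+1$, with its types and lengths, converges in total variation to $T_{k+1}(B)$. The balls around two independent random lines converge to two independent copies.

Let $e=[u,v]$ be a cheap cell, and suppose that the lines within distance $k$ of its ends induce a tree. Apply the functions $x^k$ and $a^k$ to the two sides of $e$. This defines a value $x_e$ and prices $a_{u,e}$ and $a_{v,e}$. For any other cheap cell, put $x_e=0$ and $a_{u,e}=a_{v,e}=\xi_e/2$. By (13), the two prices always add up to $\xi_e$.

Let $p_v$ and $g_v$ be the resulting values of $p$ and $g$ at line $v$. Their absolute values are at most $1+\deg_\Gamma(v)$ times a constant depending on $K$ and $k$, and the degrees have bounded second moments. The convergence for one and two balls thus gives, in $L^1$,
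$$\frac1n\sum_{v\in V}p_v\to2\,\mathbb E\,p(x^k),\qquad\frac1n\sum_{v\in V}g_v\to2\,\mathbb E\,g(a^k).\tag{14}$$

*Lower bound.* Let $J$ be an optimal set of secondary suppressions. Divide the length $nw_e$ of each cell of $J$ between its ends: according to the prices if it is cheap, and equally otherwise.

No line contains exactly one suppressed cell. So if the cheap cells of $J$ at $v$ form an inadmissible set, then $v$ also meets a cell of $J$ that is not cheap, which contributes more than $K$ to $v$. Every line therefore receives at least $g_v$, and
$$nz^*\ge\sum_vg_v.\tag{15}$$

*Upper bound.* Extend $x$ by zero and restrict it to $\hat E$. A line of type 0 or 1 is a block of the same type. The restriction can change its deficit only if it contains a cheap sensitive cell, and the expected number of these lines is at most $4K$.

All other single-line blocks have deficit zero. By (ii), the remaining blocks have total deficit $o(n)$. Hence
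$$nz_K\le\sum_vp_v+Q_n,\qquad\text{where }Q_n\ge0\text{ and }\mathbb EQ_n=o(n).\tag{16}$$

Combine (14)–(16) with (3), and let $k\to\infty$ using Lemma 4.3. This gives
$$\limsup_{n\to\infty}\mathbb E|z^*-\zeta|\le2\,\mathbb E(\rho-K)^++CK^{-1/6}.$$
Letting $K\to\infty$ proves the claim for $z^*$. Theorem 3.1 extends it to $z_{LP}$ and $z_{fan}$. □

## 5 Random patterns and numerical values

**Corollary 5.1** *Fix $c>0$. Let each cell of an $n\times n$ table be sensitive with probability $c/n$, independently of the other cells and of the weights. Then $z^*$ and $z_{LP}$ converge in $L^1$ to*
$$\zeta(c)=\lambda^2+2c\ln(1+\lambda/c),\qquad\text{where }\lambda>0\text{ solves }\lambda(e^{\lambda+c}-1)=c.$$
*In particular, $z^*/z_{LP}\to1$ in probability.*

**Proof.** Assumption (i) holds in probability, with $\alpha=e^{-c}$ and $\beta=ce^{-c}$. Every block with several lines contains a cycle of $PS$. For fixed $\Delta$, the expected number of such cycles of length at most $\Delta$ is bounded, and at most $2n/\Delta$ longer ones can be disjoint. So (ii) also holds in probability.

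Every subsequence has a further subsequence along which both assumptions hold almost surely. Along it, apply Theorem 4.1 conditionally on $PS$. The bound $z^*\le R_1$ allows us to remove the conditioning by dominated convergence. □

| $c$ | 0.1 | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| $\lambda$ | 0.244 | 0.364 | 0.350 | 0.239 | 0.136 | 0.033 |
| $\zeta(c)$ | 0.306 | 0.680 | 0.723 | 0.508 | 0.285 | 0.066 |

Table 1: Values of the formula in Corollary 5.1.

The cost is not monotone in the number of sensitive cells. It is asymptotic to $c\ln(1/c)$ as $c\to0$. It is asymptotic to $2ce^{-c}$ as $c\to\infty$, when sensitive cells mostly protect one another. Numerically, the maximum is about 0.732, at about 0.83 sensitive cells per row.

Among the patterns covered by Theorem 4.1, a sensitive diagonal ($\alpha=0$, $\beta=1$) has the largest limit cost. Indeed, (5) and $\beta\le1-\alpha\le1-\alpha e^{-\lambda}$ give $\lambda e^\lambda\le1$. By (6), it follows that $\zeta\le\omega^2+2\omega=1.4559\ldots$, where $\omega e^\omega=1$, with equality for the diagonal. In that case the fan constraints are those of edge cover, and the value agrees with the constant of [12].

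## 6 Conclusions

For general tables of bounded aspect ratio with independent uniform weights, the bridge inequalities around the blocks of the sensitive pattern determine the optimum up to an additive error that vanishes in mean. For square tables satisfying the assumptions of Theorem 4.1, the limit is an explicit function of just two statistics: the fractions of lines with zero and with one sensitive cell.

The error bound is additive, so it says nothing about the relative gap when the optimum itself tends to zero, as happens with $o(n)$ sensitive cells. We also leave open the limit for rectangular tables, the number of cells in an optimal solution, and the effect of finite protection levels in tables with known bounds.
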